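# Deterministic Identification over the Poisson Channel with Background Odors and Competing Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Deterministic identification (DI) over the discrete-time Poisson channel (DTPC) admits $2^{(n\log n)R}$ codewords of length $n$, and this growth has been proposed as an explanation for the discriminatory power of olfaction. Odors, however, are received on top of other odors. We determine how much of the growth survives, under peak and average power constraints, a known positive dark current, and worst-case errors. Suppose that an unknown background raises the mean count by at most $B$ in at most $m$ channel uses. For one source, we prove that the largest codebook size $L^*$ satisfies, uniformly in $m$,*

$$\log L^*=\Big[\big(1-\tfrac{2m}{n}\big)^++o(1)\Big]\,n\log\min\Big\{\sqrt n,\ \tfrac nm(\log n)^\gamma\Big\},$$

*where $\gamma=2$ for fixed finite $B$ and $\gamma=1$ for $B=\infty$. Thus the known capacity $1/2$ withstands $\sqrt n$ contaminated uses and falls to $1-\kappa$ for $m=n^\kappa$, $1/2<\kappa<1$. For $m=\beta n$ with $0<\beta<1/2$, the scale becomes $2^{(n\log\log n)R}$, with capacity $\gamma(1-2\beta)$. We also let up to $K$ sources, with $K$ fixed and with equal known gains, emit words of one codebook simultaneously. For finite $B$ and $m/n$ bounded below $1/(2K)$ by a constant margin, an algebraic construction preserves the order of $\log L^*$. Without background, the $K$-source capacity lies between $1/(4K^2)$ and $1/(2K)$.*

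## I. Introduction

In many applications of molecular communication (MC), the receiver only has to decide whether one particular signal is present. An insect looks for the pheromone blend of its species, and a drug carrier looks for the signature of its target tissue. The appropriate formulation is the identification problem of Ahlswede and Dueck [2].

Salariseddigh, Pereg, Boche, Deppe, Jamali, and Schober [1] studied this problem for deterministic encoders and molecule-counting receivers. They showed that the number of identifiable messages grows as $2^{(n\log n)R}$. Reading the $n$ channel uses as $n$ molecule types, they suggested that this growth may account for the large number of odors that animals recognize.

That suggestion rests on a channel with one source and an exactly known interference level. A real receiver also encounters foreign odors and other emitters, a situation known as the olfactory cocktail party [3]. Both disturbances threaten the super-exponential law. A codebook of this size contains words whose symbols differ by only $n^{-R}$, whereas the disturbance has amplitude of order one. Moreover, the codebook is far too large for the receiver to decode a competing word and subtract it. This paper determines the growth of DI codebooks under both disturbances.

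### A. Related Work on Identification Capacity

The DI capacity of the DTPC was bounded between $1/4$ and $3/2$ in [1]. Colomer, Deppe, Boche, and Winter related the $n\log n$ scale to the dimension of the set of output distributions [4]. Building on galaxy codes [5], they then used layered codes to prove that the capacity is $1/2$ for the Gaussian channel [6] and for the Bernoulli and Poisson channels [7]. The value $1/2$ persists under Gaussian noise with memory [8]. Bounds are also available for Poisson channels with known inter-symbol interference [9] or a known affinity matrix [10]. The scale $n\log\log n$ has appeared before for specially chosen input sets of dimension zero [11].

For finite alphabets, where DI codebooks are at most exponential, DI has been studied over arbitrarily varying channels [12] and multiple-access channels [13]. Sums of words from a common codebook are the subject of superimposed codes [14], [15] and unsourced multiple access [16], where the receiver recovers the whole active set. We know of no earlier super-exponential DI result for either of the two disturbances considered here.

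### B. Contributions

For one source, we determine $\log L^*$ to first order for every number $m$ of contaminated uses that is at most a constant fraction, below one half, of $n$. The converse is strong. The case $m=0$ is the capacity theorem of [7]. The rest of the formula, including its two changes of regime, is new.

For a fixed number of sources with a common codebook, we determine the order of $\log L^*$, provided that the background is bounded and not too dense. In particular, the $n\log n$ law survives worst-case superposition. This treats one of the multi-user extensions proposed in [1]. We do not determine the constant for two or more sources.

Several of our tools come from elsewhere.

- Pairing unbiased polynomial estimators with moment-matching lower bounds is a standard method in statistics [17], [18]. The closest instance is [19], where Chebyshev polynomials give logarithmic gains in estimating one Gaussian mean under one-sided contamination.
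- Testing a codeword layer by layer is the idea of [5]–[7]. We realize the layers by Behrend's device of digits and spheres [20].
- Representing a set by its characteristic polynomial is familiar from algebraic decoding and set reconciliation [21]. The product distance comes from coding for fading channels [22].

### C. Organization

Section II describes the model. Section III states and proves the two theorems. Section IV lists open questions. The auxiliary lemmas are proved in the appendices.

### D. Notations

The symbol $\log$ denotes the base-2 logarithm and $\ln$ the natural one. We write $[\![L]\!]=\{1,\dots,L\}$ and $x^+=\max\{x,0\}$. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $d_{\rm TV}$ is the total variation distance. Asymptotic statements refer to $n\to\infty$. They may depend on the fixed channel parameters, on the error levels, and on an auxiliary constant $\epsilon\in(0,1/10)$, but they are uniform in $m$.

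## II. System Model, MC Scenarios, and Preliminaries

### A. System Model

There are $K$ sources, where $K$ is fixed. Source $r$ releases molecules at rate $x_{r,t}$ in channel use $t$. The receiver observes independent counts

$$Y_t\sim\mathrm{Pois}\Big(\lambda+\rho\sum_{r=1}^Kx_{r,t}+s_t\Big),\qquad t\in[\![n]\!].$$

The dark current $\lambda>0$ and the gain $\rho>0$ are known constants. Each source obeys

$$0\le x_{r,t}\le P_{\max},\qquad \frac1n\sum_{t=1}^nx_{r,t}\le P_{\rm ave},\tag{1}$$

with fixed $P_{\max},P_{\rm ave}>0$. By rescaling these two constants, we assume $\rho=1$. We put $A=\min(P_{\rm ave},P_{\max})$ and write $W^n(\cdot\,|\,\mathbf x)=\bigotimes_t\mathrm{Pois}(\lambda+x_t)$.

The background $\mathbf s$ is an unknown element of

$$\mathcal S=\big\{\mathbf s\in\mathbb R^n:\ 0\le s_t\le B\text{ for all }t,\ \ s_t\ne0\text{ for at most }m\text{ indices}\big\}.$$

Here $B\in(0,\infty]$ is fixed, and $m\in\{0,\dots,n\}$ may depend on $n$. We write $\beta=m/n$. For $K=1$ and $m=0$, this is the channel of [1].

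### B. Spatial and Temporal Backgrounds

**Spatial channel use:** Each index $t$ is a molecule type, and each codeword is a mixture. The vector $\mathbf s$ is a foreign odor with at most $m$ components, whose identities and concentrations are unknown. The other sources emit mixtures from the same repertoire as the target.

**Temporal channel use:** Each index $t$ is a time slot. The vector $\mathbf s$ describes releases by the environment at unknown times. The other sources are synchronized devices that carry the same codebook.

### C. DI Coding with Background

**Definition 1.** An $(L,n,\lambda_1,\lambda_2)$ DI code consists of codewords $\mathbf u_1,\dots,\mathbf u_L$ satisfying (1) and decoding sets $\mathcal D_1,\dots,\mathcal D_L\subseteq\mathbb N_0^n$. Let $\mathbf u_0=\mathbf 0$ represent a silent source. For all $j\in[\![L]\!]$, all $i_1,\dots,i_K\in\{0,\dots,L\}$, and all $\mathbf s\in\mathcal S$, we require

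$$W^n\big(\mathcal D_j\,\big|\,\mathbf u_{i_1}+\dots+\mathbf u_{i_K}+\mathbf s\big)\ \begin{cases}\ge1-\lambda_1,& j\in\{i_1,\dots,i_K\},\\ \le\lambda_2,& j\notin\{i_1,\dots,i_K\}.\end{cases}$$

The largest possible $L$ is denoted by $L_K^*(n,m)$. We set it to $1$ if no code exists.

The two conditions bound the type I and type II errors. The DI capacity in the scale $2^{f(n)R}$ is the supremum of the rates $R\ge0$ such that $L_K^*\ge2^{f(n)R}$ for all $\lambda_1,\lambda_2>0$ and all sufficiently large $n$.

## III. DI Capacity of the DTPC with Background

We first state the results and then prove achievability and the converse.

### A. Main Results

With the convention $n/0=\infty$, define

$$\Lambda=\log\min\Big\{\sqrt n,\ \frac nm(\log n)^\gamma\Big\},\qquad \gamma=\begin{cases}2,&B<\infty,\\1,&B=\infty.\end{cases}$$

For large $n$ we have $\Lambda\ge\gamma\log\log n$, so terms of order $n$ are $o(n\Lambda)$.

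**Theorem 1 (one source).** Let $B\in(0,\infty]$, and let $\lambda_1,\lambda_2>0$ satisfy $\lambda_1+\lambda_2<1$. Then, uniformly in $0\le m\le n$,

$$\log L_1^*(n,m)=\big[(1-2\beta)^++o(1)\big]\,n\Lambda .$$

**Theorem 2 (several sources).** Let $K\ge2$ and $B<\infty$, and let $\lambda_1,\lambda_2$ be as above. Then, uniformly in $0\le m\le n$,

$$\frac{(1-2K\beta)^+}{2K^2}-o(1)\ \le\ \frac{\log L_K^*(n,m)}{n\Lambda}\ \le\ \frac{(1-2\beta)^+}{K}+o(1).$$

In particular, for $m=0$ the capacity in the scale $2^{(n\log n)R}$ lies in $\big[\frac1{4K^2},\frac1{2K}\big]$.

*Proof.* The lower bounds are proved in Sections III-B and III-C. Both upper bounds are proved in Section III-E. ∎

We comment on the results before proving them.

**Scale:** Theorem 1 gives the following capacities.

| Contaminated uses | Codebook size | DI capacity |
|---|---|---|
| $m\le\sqrt n$ | $2^{(n\log n)R}$ | $1/2$ |
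| $m=\lfloor n^\kappa\rfloor$, $\ 1/2<\kappa<1$ | $2^{(n\log n)R}$ | $1-\kappa$ |
| $m/n\to\beta\in(0,1/2)$, $\ B<\infty$ | $2^{(n\log\log n)R}$ | $2(1-2\beta)$ |
| $m/n\to\beta\in(0,1/2)$, $\ B=\infty$ | $2^{(n\log\log n)R}$ | $1-2\beta$ |

The converse does not use silent sources. Hence these values also hold when the source is always active, as in [1].

**Cost of a Sparse Background:** A count of lost symbols would suggest that $m=o(n)$ is harmless. However, a random background on a fraction $\beta$ of the uses can imitate a shift of order $\beta/(\log n)^\gamma$ on all uses at once. Ordinary noise hides shifts of order $n^{-1/2}$. The larger of these two shifts sets the number $2^\Lambda$ of usable amplitude levels, up to factors that are negligible in the exponent.

**Adopted Decoder:** The receiver never locates the background and never decodes a competing source. It averages unbiased estimates of a polynomial in the Poisson means. This polynomial is steep at the expected signal and bounded over the range of the background. Its degree grows almost like $\log n$, which produces the factor $(\log n)^\gamma$.

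### B. Achievability for One Source

Let

$$D=\Big\lfloor\frac{\log n}{(\log\log n)^2}\Big\rfloor,\qquad H=\frac{D^2-1}{3},\qquad F(w)=1-\frac{1-T_D(1-2w)}{2D^2w},$$

where $T_D$ is the Chebyshev polynomial of the first kind. We take $n$ large enough that $D\ge2$. Then $F$ is a polynomial of degree $D-1$ with $F(0)=0$.

**Lemma 3.** The polynomial $F$ has the following properties.

1. If $0\le w\le1$, then $\min\{1-\epsilon,\ \epsilon Hw/2\}\le F(w)\le1$.
2. If $w\le0$, then $F(w)\le Hw$.
3. If $H|w|\le1/2$, then $|F(w)-Hw|\le2(Hw)^2$.

**Lemma 4.** Let $\mathbf Y$ consist of a fixed number of independent Poisson variables with mean vector $\mathbf x$, and let $p\in\{1,2\}$. Suppose that one of the following holds.

1. The function $g$ is a polynomial with bounded degree and bounded coefficients, and $\mathbf x$ ranges over a fixed bounded set.
2. There is one variable, $g(x)=1-e^{(v-x)/D}$ with bounded $v$, and $x$ ranges over $[0,\infty)$.

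Then there is a function of $\mathbf Y$, not depending on $\mathbf x$, with mean $F(g(\mathbf x))^p$ and second moment at most $V=n^{o(1)}$. The bound is uniform in $g$ and $\mathbf x$.

Both lemmas are proved in Appendix A. We now define a score function $\sigma(z)=F(\varphi(z))$, where

$$\varphi(z)=z/b,\quad b=A+B\qquad\text{if }B<\infty,$$

$$\varphi(z)=1-e^{-z/b},\quad b=D\qquad\text{if }B=\infty.$$

Its slope at zero is $G=H/b$, and $\log G=(\gamma+o(1))\log\log n$.

**Lemma 5.** For large $n$ and all real $z$ with $-A\le z\le A+B$, the following hold.

1. We have $\sigma(0)=0$ and $\sigma(z)\le1$. If $z\ge0$, then $\sigma(z)\ge0$.
2. If $|z|\ge4/(\epsilon G)$, then $|\sigma(z)|\ge1-\epsilon$.
3. If $|z|\le1/(4G)$, then $\sigma(z)\le Gz+5(Gz)^2$.

*Proof.* In both cases $\varphi$ is increasing, $\varphi(0)=0$, and $\varphi(z)\le\min\{1,z/b\}$. Part 1 follows from parts 1 and 2 of Lemma 3.

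If $z\le-4/(\epsilon G)$, then $\sigma(z)\le Gz\le-1$. On $[0,b]$ we have $\varphi(z)\ge z/(2b)$, and $4/(\epsilon G)\le b$ for large $n$. Hence $z\ge4/(\epsilon G)$ implies $H\varphi(z)\ge2/\epsilon$, and so $\sigma(z)\ge1-\epsilon$. This proves part 2.

If $|z|\le1/(4G)$, then $|z|/b\le1/4$, and therefore $H|\varphi(z)|\le\frac32G|z|\le\frac12$. Part 3 of Lemma 3 gives $\sigma(z)\le Gz+\frac92(Gz)^2$. ∎

We will prove $\log L_1^*\ge(1-2\beta-8\epsilon)n\Lambda$ for large $n$. We may assume $2\beta+5\epsilon<1$, since the bound is trivial otherwise. Put

$$\mu=\max\{\beta,\ n^{\epsilon-1/2}\}.$$

Treating the two possible values of $\mu$ separately gives

$$\log G+\log(1/\mu)\ge(1-2\epsilon-o(1))\Lambda.\tag{2}$$

#### Codebook construction

Each codeword is the sum of a coarse part and a fine part. We use the greedy bound: over an alphabet of size $q$, there is a code of length $n$ and Hamming distance at least $d$ that contains $\mathbf 0$ and has at least $2^{-n}q^{n-d+1}$ words.

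*Coarse part.* Let $\Delta=8/(\epsilon G)$ and $q=\lfloor A/\Delta\rfloor$. Take a greedy code in $\{0,\dots,q-1\}^n$ with distance $d=2m+\lceil4\epsilon n\rceil$. Reserve $\mathbf 0$ for silence, and call the set of remaining words $\mathcal C$. Then

$$\log|\mathcal C|\ge(1-2\beta-5\epsilon)\,n\log G-O(n).\tag{3}$$

*Fine part.* Fix an integer $Q$ with $(1-\epsilon)\log Q-2\ge(1-2\epsilon)\log(2Q)$. Put

$$\theta=\frac{\epsilon}{4Q^2},\qquad h_\ell=\frac{\theta}{80G}(2Q)^{1-\ell}\quad(\ell\ge1).$$

Let $M\ge0$ be the number of indices $\ell$ for which

$$\theta Gh_\ell\ge32\mu.\tag{4}$$

Then $M=O(\log n)$. Since (4) fails for $\ell=M+1$, we also have $M\log(2Q)\ge\log(1/\mu)-O(1)$.

Take a greedy code $\mathcal A\subseteq\{0,\dots,Q-1\}^n$ with distance at least $\epsilon n$ and $|\mathcal A|\ge2^{-n}Q^{(1-\epsilon)n}$. For a tuple $(\mathbf a_1,\dots,\mathbf a_M)\in\mathcal A^M$, define

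$$\mathbf w_{M+1}=\mathbf 0,\qquad \mathbf w_\ell=\frac{\mathbf a_\ell}{Q}+\frac{\mathbf w_{\ell+1}}{2Q}\quad(\ell=M,\dots,1).$$

By induction, every $\mathbf w_\ell$ lies in $[0,1]^n$. Classify the tuples by the $M$ integers $\lfloor2\|\mathbf w_\ell\|^2/(\theta n)\rfloor$, and keep a largest class $\mathcal F$. There are at most $(2/\theta+1)^M$ classes. For large $n$, the choice of $Q$ therefore gives

$$\log|\mathcal F|\ge(1-2\epsilon)\,nM\log(2Q)\ge(1-2\epsilon)\,n\log(1/\mu)-O(n).\tag{5}$$

Suppose that two tuples in $\mathcal F$ first differ at index $\ell$, and mark the second by primes. Wherever $a_{\ell,t}\ne a'_{\ell,t}$, we have $|w_{\ell,t}-w'_{\ell,t}|\ge1/(2Q)$. Thus $\|\mathbf w_\ell-\mathbf w'_\ell\|^2\ge\theta n$. The squared norms of $\mathbf w_\ell$ and $\mathbf w'_\ell$ differ by at most $\theta n/2$, so

$$\langle\mathbf w_\ell,\mathbf w'_\ell-\mathbf w_\ell\rangle=\tfrac12\big(\|\mathbf w'_\ell\|^2-\|\mathbf w_\ell\|^2-\|\mathbf w'_\ell-\mathbf w_\ell\|^2\big)\le-\frac{\theta n}{4}.\tag{6}$$

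The recursion also gives

$$h_1(\mathbf w'_1-\mathbf w_1)=h_\ell(\mathbf w'_\ell-\mathbf w_\ell).\tag{7}$$

#### Encoding

A message is an element of $\mathcal C\times\mathcal F$. Its codeword is

$$\mathbf u=\Delta\mathbf c+h_1\mathbf w_1 .$$

Since $h_1\le\Delta/2$, it lies in $[0,A]^n$ and satisfies (1). By (2), (3), and (5), the number $L$ of messages satisfies $\log L\ge(1-2\beta-8\epsilon)n\Lambda$ for large $n$.

#### Decoding

Let $\mathbf u$ be the queried codeword, with vectors $\mathbf w_1,\dots,\mathbf w_M$. For $p=1,2$, Lemma 4 provides a function $\hat\sigma_{p,t}(Y_t)$ whose mean is $\sigma(x-\lambda-u_t)^p$ when $Y_t$ has mean $x$. The receiver computes

$$Z_0=\frac1n\sum_{t=1}^n\hat\sigma_{2,t}(Y_t),\qquad Z_\ell=\frac1n\sum_{t=1}^nw_{\ell,t}\,\hat\sigma_{1,t}(Y_t)\quad(\ell\in[\![M]\!]).$$

It accepts if $Z_0\le\beta+\epsilon$ and $Z_\ell\ge-2\mu$ for all $\ell\in[\![M]\!]$.

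#### Error Analysis

For every transmitted word and every $\mathbf s\in\mathcal S$, each statistic has variance at most $V/n$.

*Type I.* Suppose that $\mathbf u$ is sent. Part 1 of Lemma 5 gives

$$\mathbb E Z_0=\frac1n\sum_t\sigma(s_t)^2\le\beta,\qquad \mathbb EZ_\ell=\frac1n\sum_tw_{\ell,t}\,\sigma(s_t)\ge0.$$

By Chebyshev's inequality and the union bound, the rejection probability is at most

$$\frac{V}{n\epsilon^2}+\frac{MV}{4n\mu^2}.$$

This tends to zero, because $V=n^{o(1)}$ and $n\mu^2\ge n^{2\epsilon}$.

*Type II, different coarse parts.* Suppose that the transmitted word $\mathbf u'$ has another coarse part, or is $\mathbf 0$. At least $d-m\ge(\beta+4\epsilon)n$ indices satisfy both $s_t=0$ and $|u'_t-u_t|\ge\Delta/2=4/(\epsilon G)$. By part 2 of Lemma 5,

$$\mathbb EZ_0\ge(\beta+4\epsilon)(1-\epsilon)^2\ge\beta+2\epsilon.$$

The acceptance probability is therefore at most $V/(n\epsilon^2)$.

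*Type II, equal coarse parts.* Let $\ell$ be the first index at which the fine parts differ, and put $z_t=u'_t-u_t$. By (7), $z_t=h_\ell(w'_{\ell,t}-w_{\ell,t})$, so $|z_t|\le h_\ell\le1/(4G)$. Parts 1 and 3 of Lemma 5 give

$$\sigma(z_t+s_t)\le Gz_t+5(Gh_\ell)^2+2\cdot\mathbb 1\{s_t\ne0\}.$$

Multiply by $w_{\ell,t}\in[0,1]$ and average over $t$. Using (6), then $Gh_\ell\le\theta/80$ and (4), we obtain

$$\mathbb EZ_\ell\le-\frac{\theta Gh_\ell}{4}+5(Gh_\ell)^2+2\beta\le-\frac{\theta Gh_\ell}{8}\le-4\mu.$$

The acceptance probability is at most $V/(4n\mu^2)$.

All error probabilities vanish uniformly. Since $\epsilon$ is arbitrary, the lower bound of Theorem 1 follows.

### C. Achievability for Several Sources

Let $B<\infty$. Divide the channel uses into $N=\lfloor n/K\rfloor$ blocks of length $K$, and send zero in any remaining uses. The background meets at most a fraction $\beta'=m/N=K\beta+o(1)$ of the blocks. In this subsection, put

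$$f=2\beta'+4\epsilon,\qquad \mu=\max\{\beta',\ n^{\epsilon-1/2}\}.$$

If $f\ge1$, then $1-2K\beta\le4\epsilon+o(1)$, and the trivial bound $L_K^*\ge1$ suffices. We therefore assume $f<1$.

#### Codebook construction

By Newton's identities, the elementary symmetric functions of $K$ numbers are polynomials in their first $K$ power sums. Hence there is a fixed polynomial $\Phi(z;x_1,\dots,x_K)$ such that

$$\Phi(z;\mathbf x)=\prod_{r=1}^K(z-\alpha_r)\quad\text{whenever}\quad x_p=\lambda+A\sum_{r=1}^K\alpha_r^p\ \text{ for all }p\in[\![K]\!].\tag{8}$$

Let $C\ge1$ be an upper bound for $\Phi^2$ on $[0,1]\times[\lambda,\lambda+KA+B]^K$. Put

$$\omega=\frac{2C\mu}{\epsilon^2H},\qquad \delta=\omega^{(1-f)/(2K)}.$$

For large $n$ we have $\omega<1$. Starting from $\mathbf a_0=\mathbf 0$, choose a maximal family $\mathbf a_0,\dots,\mathbf a_L\in[0,1]^N$ with

$$\prod_{t=1}^N|a_{i,t}-a_{j,t}|\ge\delta^N\qquad(i\ne j).\tag{9}$$

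For $a\in[0,1]$, we have $\int_0^1|a-y|^{\epsilon-1}dy\le2/\epsilon$. By Markov's inequality, each chosen point excludes a set of volume at most $(2\delta^{1-\epsilon}/\epsilon)^N$. By maximality, these sets cover the cube. Hence

$$\log(L+1)\ge(1-\epsilon)N\log\frac1\delta-O(n)=\frac{(1-\epsilon)(1-f)N}{2K}\log\frac1\omega-O(n).\tag{10}$$

As in (2), $\log(1/\omega)\ge(1-2\epsilon-o(1))\Lambda$.

#### Encoding

In block $t$, message $i$ is sent as

$$A\,\big(a_{i,t},\ a_{i,t}^2,\ \dots,\ a_{i,t}^K\big).$$

This satisfies (1), and $i=0$ produces the silent word.

#### Decoding

Let $\mathbf x_t$ be the vector of Poisson means in block $t$. For query $j$, the receiver uses Lemma 4 to form an unbiased estimate of

$$F\big(\Phi(a_{j,t};\mathbf x_t)^2/C\big)\tag{11}$$

in each block. By Lemma 3, this quantity always lies in $[0,1]$. The receiver accepts if the average $Z$ of the $N$ estimates is at most $\beta'+\epsilon\mu$.

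#### Error Analysis

Suppose that $i_1,\dots,i_K$ are sent. By (8), in a block without background,

$$\Phi(a_{j,t};\mathbf x_t)^2=\Pi_t,\qquad\text{where}\quad \Pi_t=\prod_{r=1}^K(a_{j,t}-a_{i_r,t})^2\le1.$$

*Type I.* If $j$ is among the transmitted messages, then $\Pi_t=0$ for all $t$. Only the contaminated blocks contribute to the mean, so $\mathbb EZ\le\beta'$.

*Type II.* Otherwise, (9) gives

$$\sum_{t=1}^N\log\frac1{\Pi_t}\le2KN\log\frac1\delta=(1-f)N\log\frac1\omega.$$

All summands are nonnegative. Hence at least $fN$ blocks have $\Pi_t\ge\omega$, and at least $(\beta'+4\epsilon)N$ of these have no background. In each such block, part 1 of Lemma 3 bounds (11) below by $\min\{1-\epsilon,\mu/\epsilon\}$. Therefore

$$\mathbb EZ\ge\min\{(\beta'+4\epsilon)(1-\epsilon),\ 4\mu\}\ge\beta'+3\epsilon\mu.$$

By Chebyshev's inequality, both error probabilities are at most $V/(N\epsilon^2\mu^2)$, which tends to zero. Since $\epsilon$ is arbitrary, (10) proves the lower bound of Theorem 2.

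### D. Converse Proof

We treat all $K\ge1$ together. Consider a code of size $L\ge K$; smaller codes satisfy the bounds trivially. Form the $T=\binom LK$ sums of $K$ distinct codewords, indexed by their message sets. These sums lie in $[0,P]^n$ with $P=KP_{\max}$.

For two different message sets, some message belongs to the first and not to the second. Its decoding set $\mathcal D$ separates the corresponding sums $\mathbf x$ and $\mathbf x'$:

$$W^n(\mathcal D\,|\,\mathbf x+\mathbf s)\ge1-\lambda_1,\qquad W^n(\mathcal D\,|\,\mathbf x'+\mathbf s)\le\lambda_2\qquad\text{for all }\mathbf s\in\mathcal S.\tag{12}$$

Since $T\ge(L/K)^K$, it suffices to prove

$$\log T\le\big[(1-2\beta)^++4\epsilon\big]n\Lambda+O(n).\tag{13}$$

The proof uses two lemmas. The first says that a rarely active background can hide a small shift. Put

$$D'=\lceil100\log n\rceil,\qquad b'=\begin{cases}B/2,&B<\infty,\\ \log n,&B=\infty,\end{cases}\qquad \Gamma=\frac{2D'^2}{b'}=\Theta\big((\log n)^\gamma\big).$$

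**Lemma 6.** Let $n$ be large and $0\le\eta\le1/\Gamma$. There are random variables $S,S'$ with values in $[0,2b']$, each nonzero with probability at most $\Gamma\eta$, such that for every $x\ge0$,

$$d_{\rm TV}\big(\mathbb E\,\mathrm{Pois}(x+S),\ \mathbb E\,\mathrm{Pois}(x+\eta+S')\big)\le n^{-2}.$$

The second lemma is needed because the background can only add molecules. Raising the lower symbol at $2m$ positions requires each of the two words to be the lower one at $m$ of them.

**Lemma 7.** Let $q\ge2$ and $r\ge1$. Suppose that $\mathbf v_1,\dots,\mathbf v_J\in\{0,\dots,q-1\}^r$ satisfy

$$\Big|\sum_{t=1}^r\operatorname{sgn}(v_{i,t}-v_{j,t})\Big|>\epsilon r\qquad\text{for all }i\ne j.$$

Then $\log J\le2q^{6/\epsilon^2}$.

The proofs are in Appendices B and C. Let $\zeta=(1-\lambda_1-\lambda_2)/4$.

**Step 1: the limit set by noise.** The relative entropy between $\mathrm{Pois}(a)$ and $\mathrm{Pois}(a')$ is at most $(a-a')^2/a'$ nats. By Pinsker's inequality, two sums in a common cube of side $\zeta\sqrt{\lambda/n}$ have output laws within total variation distance $\zeta$. This contradicts (12) with $\mathbf s=\mathbf 0$. Counting cubes gives

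$$\log T\le n\log\sqrt n+O(n).\tag{14}$$

This proves (13) for $m=0$. From now on let $m\ge1$, and put $\delta=\zeta\epsilon\beta/\Gamma$. Note that $\delta\le1/\Gamma\le B$.

**Step 2: a forbidden pair.** For large $n$, no two of the sums satisfy all three conditions

$$\|\mathbf x-\mathbf x'\|_\infty\le B,\qquad \#\{t:x'_t>x_t+\delta\}\le(1-\epsilon)m,\qquad \#\{t:x_t>x'_t+\delta\}\le(1-\epsilon)m.\tag{15}$$

Suppose that two of them do. We construct a random background $\mathbf S$ for $\mathbf x$ and a random background $\mathbf S'$ for $\mathbf x'$, each with independent coordinates.

- If $|x_t-x'_t|>\delta$, the lower symbol receives the background $|x_t-x'_t|$ and the higher symbol receives none.
- If $|x_t-x'_t|\le\delta$, apply Lemma 6 with $\eta=|x_t-x'_t|$. The lower symbol receives its variable $S$, and the higher symbol receives its variable $S'$.

In either background, the first rule creates at most $(1-\epsilon)m$ nonzero entries. The expected number created by the second rule is at most $n\Gamma\delta=\zeta\epsilon m$. By Markov's inequality, each background belongs to $\mathcal S$ with probability at least $1-\zeta$. Thus (12) yields

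$$\mathbb E\,W^n(\mathcal D\,|\,\mathbf x+\mathbf S)-\mathbb E\,W^n(\mathcal D\,|\,\mathbf x'+\mathbf S')\ge(1-\lambda_1-\zeta)-(\lambda_2+\zeta)=2\zeta.$$

On the other hand, the two averaged output laws are product measures. Their factors are within $n^{-2}$ in total variation, so the products are within $1/n$. This is a contradiction for large $n$.

**Step 3: the case $\beta\le\epsilon$.** By Step 2, a cube of side $\delta$ contains at most one sum. Hence $\log T\le n\log(\Gamma/\beta)+O(n)$. Together with (14), this gives $\log T\le n\Lambda+O(n)$, which implies (13).

**Step 4: the case $\beta>\epsilon$.** Put

$$q=\lfloor P/\delta\rfloor+1=\Theta\big((\log n)^\gamma\big),\qquad r=\min\{n,\ \lfloor2(1-2\epsilon)m\rfloor\}.$$

Give each sum $\mathbf x$ the labels $v_t=\lfloor x_t/\delta\rfloor\in\{0,\dots,q-1\}$. Classify the sums by their last $n-r$ labels and, if $B<\infty$, also by all the integers $\lfloor x_t/B\rfloor$. There are at most $q^{n-r}2^{O(n)}$ classes. Within a class, the first condition of (15) holds.

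Suppose that two members of a class satisfy $|\sum_{t\le r}\operatorname{sgn}(v_t-v'_t)|\le\epsilon r$. Then each of the two nonzero signs occurs at most

$$(1+\epsilon)r/2\le(1+\epsilon)(1-2\epsilon)m\le(1-\epsilon)m$$

times. Since $x'_t>x_t+\delta$ implies $v'_t>v_t$, and symmetrically, this pair satisfies (15). Step 2 rules this out.

Lemma 7 therefore applies to the first $r$ labels within each class. As $q$ is polylogarithmic in $n$, each class has $2^{o(n)}$ members. Consequently,

$$\log T\le(n-r)\log q+O(n).$$

Finally, $n-r\le[(1-2\beta)^++4\epsilon]n+1$ and $\log q\le\Lambda+O(1)$. This proves (13) and completes the proofs of Theorems 1 and 2.

## IV. Summary and Future Directions

We determined the first-order growth of single-source DI codebooks for the DTPC under a worst-case sparse background. The capacity $1/2$ tolerates $\sqrt n$ contaminated uses and decreases linearly in the exponent of $m$ beyond that point. A constant contaminated fraction below one half changes the scale to $2^{(n\log\log n)R}$, which is still super-exponential. When the background is bounded and its density stays below $1/(2K)$ by a constant margin, $K$ sources of equal gain change only the constant in the exponent.

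Several questions remain open.

- Without background, the bounds of Theorem 2 differ by a factor $2K$. We do not know whether the capacity decays as $1/K$, as $1/K^2$, or at an intermediate rate.
- The gains of the sources were assumed known and equal. Sources at unknown distances would be closer to natural olfaction.
- The background was chosen in the worst case. Intermediate models, in which part of its statistics is known, may have larger capacities.
- Since $\log\log n$ grows slowly, numerical predictions for a few hundred molecule types would require the lower-order terms, which our bounds do not determine.

## Appendix A: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We use the classical expansion

$$T_D(1-2w)=\sum_{r=0}^D\frac{(-4w)^r}{(2r)!}\prod_{i=0}^{r-1}(D^2-i^2).$$

It gives

$$F(w)=-\sum_{r=1}^{D-1}c_r(-w)^r,\qquad c_r=\frac{2\cdot4^r}{(2r+2)!}\prod_{i=1}^r(D^2-i^2).\tag{16}$$

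Here $c_1=H$. Also $0\le c_r\le H^r$, because $D^2-i^2\le3H$ and $2\cdot12^r\le(2r+2)!$. Part 2 follows from the signs of the terms. Part 3 follows by summing a geometric series.

For $w=\sin^2\vartheta\in(0,1]$, we have $T_D(1-2w)=\cos2D\vartheta$. Hence

$$0\le1-F(w)=\frac{\sin^2D\vartheta}{D^2w}\le\frac1{3Hw}.$$

This proves $F(w)\le1$. For the lower bound there are three cases.

- If $Hw\ge1/(3\epsilon)$, the display gives $F(w)\ge1-\epsilon$.
- If $2/5\le Hw\le1/(3\epsilon)$, it gives $F(w)\ge1/6\ge\epsilon Hw/2$.
- If $Hw\le2/5$, part 3 gives $F(w)\ge Hw/5\ge\epsilon Hw/2$. ∎

*Proof of Lemma 4.* Call the sum of the absolute values of the coefficients of a polynomial its length. Length is subadditive and submultiplicative.

In case 1, (16) shows that $F(g(\mathbf x))^p$ has degree $O(D)$ and length $D^{O(D)}$. For $Y\sim\mathrm{Pois}(x)$, the falling factorial $(Y)_r=Y(Y-1)\cdots(Y-r+1)$ satisfies

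$$\mathbb E(Y)_r=x^r,\qquad \mathbb E\big[(Y)_r^2\big]=\sum_{i=0}^r\binom ri^2i!\,x^{2r-i}\le x^r(x+r)^r.$$

In every monomial, replace each power $x_k^r$ by $(Y_k)_r$. The resulting estimator is unbiased by independence. By the triangle inequality in $L^2$, its second moment is $D^{O(D)}$.

In case 2, $F(g(x))^p$ is a polynomial in $e^{-x/D}$ of degree at most $2D$ and length $D^{O(D)}$. With the convention $0^0=1$,

$$\mathbb E\big[(1-r/D)^Y\big]=e^{-rx/D}.$$

For $0\le r\le2D$, we have $|1-r/D|\le1$. Substitution therefore gives an unbiased estimator bounded by $D^{O(D)}$.

In both cases $D^{O(D)}=n^{o(1)}$, because $D\log D=o(\log n)$. ∎

## Appendix B: Proof of Lemma 6

For $\eta=0$, take $S=S'=0$. Let $\eta>0$ and $I=[\eta,\eta+b']$. Since $\eta\le1/\Gamma\le b'$, we have $I\subseteq[0,2b']$. Write $\|\cdot\|_I$ for the supremum norm on $I$.

Markov's polynomial inequality [23] states that a polynomial $p$ of degree at most $D'$ satisfies $\|p'\|_I\le(2D'^2/b')\|p\|_I$ on an interval $I$ of length $b'$. Iterating it and expanding $p$ about $\eta$ gives

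$$|p(0)-p(\eta)|\le(e^{\Gamma\eta}-1)\|p\|_I\le2\Gamma\eta\|p\|_I.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $I$ with $|\xi|(I)\le2\Gamma\eta$ and

$$\int p\,d\xi=p(0)-p(\eta)\qquad\text{whenever }\deg p\le D'.$$

Taking $p=1$ shows that its positive and negative parts $\xi^+$ and $\xi^-$ have a common mass $\tau\le\Gamma\eta$. Let $\mathbf 1_x$ denote the unit mass at $x$. Give $S$ the law $(\mathbf 1_0+\xi^-)/(1+\tau)$, and give $\eta+S'$ the law $(\mathbf 1_\eta+\xi^+)/(1+\tau)$. Each of $S$ and $S'$ is nonzero with probability at most $\tau$. The variables $S$ and $\eta+S'$ lie in $[0,2b']$ and have the same moments up to order $D'$.

For any bounded nonnegative random variable $X$,

$$\mathbb E\Big[\frac{e^{-X}X^y}{y!}\Big]=\sum_{i\ge0}\frac{(-1)^i\,\mathbb EX^{y+i}}{y!\,i!}.$$

The moments of $S$ and $\eta+S'$ of order $r>D'$ differ by at most $(2b')^r$. Group the terms by $r=y+i$ and sum over $y$. The $\ell_1$ distance between the two Poisson mixtures is then at most

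$$\sum_{r>D'}\frac{(4b')^r}{r!}\le\sum_{r>D'}\Big(\frac{4eb'}{r}\Big)^r\le\sum_{r>D'}8^{-r}\le n^{-2},$$

where we used $b'\le\log n$ for large $n$. This proves the claim for $x=0$. Adding an independent $\mathrm{Pois}(x)$ variable cannot increase the total variation distance. ∎

## Appendix C: Proof of Lemma 7

Put $k=\lceil8\ln q/\epsilon^2\rceil$, so that $2^k\le2q^{6/\epsilon^2}$. Suppose that $J\ge2^{2^k}$.

Orient each pair of vectors by the sign of the sum in the lemma. This defines a tournament. A tournament on at least $2^a$ vertices contains a transitive subtournament on $a$ vertices: choose a vertex, keep the larger of its in-neighborhood and out-neighborhood, and repeat. After relabeling, we therefore have

$$\frac1r\sum_{t=1}^r\operatorname{sgn}(v_{j,t}-v_{i,t})>\epsilon\qquad\text{for }1\le i<j\le2^k.\tag{17}$$

For an interval $U$ of indices, let $p_{U,t}$ be the empirical distribution of $(v_{i,t})_{i\in U}$. Let $E(U)$ be the entropy of $p_{U,t}$ in nats, averaged over $t$. Then $0\le E(U)\le\ln q$.

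Let $U$ and $U'$ be adjacent intervals of equal size, with $U$ first. Since the sign function is odd,

$$\sum_{x,y}p_{U,t}(x)\,p_{U',t}(y)\operatorname{sgn}(y-x)=\sum_{x,y}p_{U,t}(x)\big(p_{U',t}(y)-p_{U,t}(y)\big)\operatorname{sgn}(y-x)\le\|p_{U',t}-p_{U,t}\|_1.$$

By (17), the average over $t$ of the left side exceeds $\epsilon$. Apply Pinsker's inequality to each of $p_{U,t}$ and $p_{U',t}$ against their midpoint, and then apply Jensen's inequality over $t$. This gives

$$E(U\cup U')-\frac{E(U)+E(U')}2\ge\frac1{8r}\sum_{t=1}^r\|p_{U',t}-p_{U,t}\|_1^2>\frac{\epsilon^2}{8}.$$

Merging dyadic intervals in $k$ rounds yields $E([\![2^k]\!])>k\epsilon^2/8\ge\ln q$, which is impossible. Hence $\log J<2^k$. ∎

## References

[1] M. J. Salariseddigh, U. Pereg, H. Boche, C. Deppe, V. Jamali, and R. Schober, "Deterministic identification for molecular communications over the Poisson channel," arXiv:2203.02784, 2022.

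[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[3] D. Rokni, V. Hemmelder, V. Kapoor, and V. N. Murthy, "An olfactory cocktail party: figure-ground segregation of odorants in rodents," *Nat. Neurosci.*, vol. 17, 2014.

[4] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Deterministic identification over channels with finite output: a dimensional perspective on superlinear rates," arXiv:2402.09117, 2024.

[5] H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, "Galaxy codes: advancing achievability for deterministic identification via Gaussian channels," preprint, 2025.

[6] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Optimal codes for deterministic identification over Gaussian channels: closing the capacity gap," arXiv:2604.11782, 2026.

[7] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Deterministic identification for Bernoulli channels and related channels with continuous input," arXiv:2605.05168, 2026.

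[8] J. E. W. Huffmann and H. Boche, "Deterministic identification over additive Gaussian channels," arXiv:2608.27243, 2026.

[9] M. J. Salariseddigh, V. Jamali, U. Pereg, H. Boche, C. Deppe, and R. Schober, "Deterministic identification for MC ISI-Poisson channel," arXiv:2211.11024, 2022.

[10] M. J. Salariseddigh, H. Koeppl, H. Boche, and V. Jamali, "Identification over affine Poisson channels: application to molecular mixture communication systems," arXiv:2410.11569, 2024.

[11] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Rate-reliability tradeoff for deterministic identification," *IEEE Trans. Commun.*, 2025.

[12] R. Ahlswede and N. Cai, "Identification without randomization," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[13] J. Rosenberger, A. Ibrahim, C. Deppe, and R. Ferrara, "Deterministic identification over multiple-access channels," arXiv:2306.11705, 2023.

[14] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

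[15] T. Ericson and L. Györfi, "Superimposed codes in $\mathbb R^n$," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[16] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017.

[17] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, vol. 113, 1999.

[18] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[19] A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, "Estimating minimum effect with outlier selection," *Ann. Statist.*, vol. 49, 2021.

[20] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.

[21] Y. Minsky, A. Trachtenberg, and R. Zippel, "Set reconciliation with nearly optimal communication complexity," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

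[22] J. Boutros, E. Viterbo, C. Rastello, and J.-C. Belfiore, "Good lattice constellations for both Rayleigh fading and Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[23] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995, Ch. 5.
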